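# Lower Bounds for Parallel Golden Ratio Methods That Keep Only the Farthest Proximal Step in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel extragradient method with golden ratio of Abass solves two proximal subproblems for each of $m$ equilibrium problems and keeps the farthest result. For one problem, golden ratio averaging is known to save one of the two subproblems. We ask whether this saving extends to several problems with a common solution. Consider any method that sees only the farthest of $m$ single proximal steps taken from common data. For two monotone Lipschitz variational inequalities on $\mathbb R^n$, the best deterministic method of this kind needs between $n-1$ and $O(n\log(n/\varepsilon))$ steps to reach a normalized residual $\varepsilon<1/4$. In $\ell^2$, and over the class of two-dimensional Hadamard spaces, no bounded number of steps guarantees a certain fixed accuracy, even with randomization. In contrast, one subproblem suffices if every problem retains its own previous proximal point. For that method we prove $\Delta$-convergence for pseudomonotone Lipschitz-type bifunctions, under the usual convexity and semicontinuity assumptions, for every averaging parameter $1<\varphi<3$.

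**2020 Mathematics Subject Classification.** 47J25; 47H05; 90C33; 90C60.

**Key words and phrases.** equilibrium problem; golden ratio; farthest point rule; Hadamard spaces; oracle complexity.

## 1. Introduction

Let $(\mathcal H,d)$ be a Hadamard space and let $\Upsilon_1,\dots,\Upsilon_m:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We study the problem
$$\text{find } q\in\mathcal H \text{ such that } \Upsilon_i(q,h)\ge0\quad\text{for all } h\in\mathcal H,\ i=1,\dots,m. \tag{1}$$
Its solution set $\Omega$ is assumed to be nonempty. For $\mu>0$, define the proximal step and the residual by
$$P^i_\mu(x;y)=\arg\min_{h\in\mathcal H}\Big\{\Upsilon_i(y,h)+\frac{d^2(x,h)}{2\mu}\Big\},\qquad R_\mu(x)=\frac1\mu\max_i d\big(x,P^i_\mu(x;x)\big).$$

For $m=1$, the extragradient method of Tran *et al.* [19] uses two proximal steps per iteration. Khatibzadeh and Mohebbi [13] carried it over to Hadamard spaces. For $m>1$, Hieu *et al.* [11] perform these steps in parallel and select the farthest result. Abass [1] combined this selection with golden ratio averaging. With a constant step size, that method reads as follows. Throughout, $\varphi>1$ and $\beta=1-1/\varphi$.

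**Algorithm 1.1.** *Given $u_t$, compute*
$$v^i_t=P^i_\mu(u_t;u_t),\qquad w^i_{t+1}=P^i_\mu(u_t;v^i_t),\qquad i=1,\dots,m.$$
*Let $w_{t+1}$ be the point $w^i_{t+1}$ farthest from $u_t$, and set $u_{t+1}=\beta w_{t+1}\oplus(1-\beta)u_t$.*

Malitsky [14] introduced golden ratio averaging in order to use just one proximal step per iteration, and Hoai *et al.* [12] adapted it to equilibrium problems. For a single variational inequality, Alacaoglu *et al.* [3] enlarged the admissible range to $\varphi\le2$, and Soe *et al.* [18] obtained the sharp range $\varphi<3$. The natural improvement of Algorithm 1.1 is therefore to drop $v_t^i$ and use
$$w^i_{t+1}=P^i_\mu(u_t;w_t),\qquad i=1,\dots,m. \tag{2}$$

We show that (2) fails for every choice of parameters (Example 4.1), and that the cause is a loss of information which no other update rule can repair. Call a method a *farthest-step method* if it learns about the bifunctions only through the farthest of the points $P^i_\mu(x;y)$, for data $x,y,\mu$ of its choice. Our contributions are the following.

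1. For two monotone $1$-Lipschitz operators on $\mathbb R^n$ with a common zero in the unit ball, the optimal deterministic farthest-step method needs between $n-1$ and $O(n\log(n/\varepsilon))$ steps to reach residual $\varepsilon<1/4$ (Theorem 3.3).
2. For two monotone Lipschitz-type problems, randomized farthest-step methods have no worst-case rate in $\ell^2$ (Theorem 3.4), nor over the class of two-dimensional Hadamard spaces (Theorem 3.5). Algorithm 1.1, with a small constant step size, needs only $O(\varepsilon^{-2})$ iterations on the same problems (Corollary 3.10).
3. If $w_t$ in (2) is replaced by $w^i_t$, the method $\Delta$-converges under conditions (B1)–(B4) below, for every $m$ and every $\varphi\in(1,3)$, with a self-adaptive step size (Theorem 3.8).

Known lower bounds for monotone problems, such as that of Park and Ryu [17], identify the best dimension-free rate. To our knowledge, it has not been shown before that a selection rule can remove every such rate. The mechanism is that each of the two operators points towards the solution only where the other one is larger.

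Section 2 collects the tools. Section 3 contains the complexity bounds and the convergent method, and Section 4 gives two planar examples.

## 2. Preliminaries

We refer to [5] for Hadamard spaces and $\Delta$-convergence. The point $\beta x\oplus(1-\beta)y$ lies on the geodesic $[x,y]$ at distance $\beta d(x,y)$ from $y$. We write $r_+=\max\{r,0\}$ and put $\operatorname{sgn}0=1$. As in [1], we consider the following conditions on a bifunction $\Upsilon$.

- **(B1)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.
- **(B2)** $\Upsilon(\cdot,y)$ is $\Delta$-upper semicontinuous.
- **(B3)** $\Upsilon(x,z)-\Upsilon(x,y)-\Upsilon(y,z)\le g\,[d^2(x,y)+d^2(y,z)]$ for a constant $g>0$.
- **(B4)** $\Upsilon(x,y)\ge0$ implies $\Upsilon(y,x)\le0$.

Condition (B4) holds if $\Upsilon$ is monotone, that is, $\Upsilon(x,y)+\Upsilon(y,x)\le0$.

**Example 2.1.** Let $F_i$ be monotone $L$-Lipschitz operators on a Hilbert space, and let $\Upsilon_i(y,h)=\langle F_i(y),h-y\rangle$. These bifunctions are monotone and satisfy (B1), and (B3) with $g=L/2$. Moreover,
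$$P^i_\mu(x;y)=x-\mu F_i(y),\qquad R_\mu(x)=R(x):=\max_i\|F_i(x)\|.$$

**Lemma 2.2** ([5, 6]). *In a Hadamard space, every bounded sequence has a $\Delta$-convergent subsequence, and*
$$d^2(\beta x\oplus(1-\beta)y,h)\le\beta d^2(x,h)+(1-\beta)d^2(y,h)-\beta(1-\beta)d^2(x,y), \tag{3}$$
$$d^2(x,w)+d^2(u,y)-d^2(x,y)-d^2(u,w)\le2d(x,u)d(y,w). \tag{4}$$
*Under (B1), the point $w=P^i_\mu(x;y)$ is well defined, and for all $h$,*
$$2\mu[\Upsilon_i(y,w)-\Upsilon_i(y,h)]\le d^2(x,h)-d^2(x,w)-d^2(w,h). \tag{5}$$

**Lemma 2.3** (Grünbaum [9]). *A closed half-space containing the centroid of a convex body in $\mathbb R^n$ contains at least one third of its volume.*

**Lemma 2.4.** *The map $B(s,z)=(s,0)-(s-z)_+(1,1)$ on $\mathbb R^2$ is monotone and $2$-Lipschitz.*

*Proof.* The map is continuous and piecewise linear, with matrices $\begin{pmatrix}1&0\\0&0\end{pmatrix}$ and $\begin{pmatrix}0&1\\-1&1\end{pmatrix}$. Both have norm at most $2$ and a positive semidefinite symmetric part. Integrate along segments. □

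## 3. Main results

We first describe the methods to which the lower bounds apply.

**Algorithm 3.1.** *General farthest-step method with $N$ calls.*

**Step 1:** *Using all previous answers, choose $x,y\in\mathcal H$ and $\mu>0$.*

**Step 2:** *Receive from an oracle the first index $i$ maximizing $d(x,P^i_\mu(x;y))$, together with the point $P^i_\mu(x;y)$.*

**Step 3:** *After at most $N$ repetitions of Steps 1 and 2, output any point of $\mathcal H$.*

Memory and computation are unrestricted. In a randomized method, the choices are measurable functions of the answers and a random seed. In Example 2.1, a call at $y$ returns the longest vector $F_i(y)$ and its index.

Our lower bounds use two problems, labelled $\sigma=+1,-1$ in this order. Repeating one of them extends the lower bounds to every $m\ge2$.

**Lemma 3.2.** *Let $V$ be a Hilbert space, $e\in V$ a unit vector and $M:V\to V$. Let $b>0$, $\delta\ge0$ and $0<\lambda\le1$. For $(x,z)\in V\times\mathbb R$, put $s=\langle x,e\rangle$, $p_\sigma=(s-\delta-\sigma z)_+$ and*
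$$F_\sigma(x,z)=\big(M(x)-\lambda p_\sigma e,\ \sigma[b+2(\sigma z)_+-\lambda p_\sigma]\big). \tag{6}$$

*(i) If $M$ is $2$-Lipschitz and $x\mapsto M(x)-\lambda\langle x,e\rangle e$ is monotone, then $F_{\pm1}$ are monotone and $4$-Lipschitz.*

*(ii) If $\langle M(x),e\rangle=s\le\delta$, then a call at $(x,z)$ returns $\sigma=\operatorname{sgn}z$ and $\big(M(x),\sigma(b+2|z|)\big)$.*

*Proof.* (i) The operator $F_\sigma$ is the sum of the monotone map
$$(x,z)\mapsto\big(M(x)-\lambda(s-\delta)e,\ \sigma[b+2(\sigma z)_+]\big)$$
and of $\lambda B$ acting in the coordinates $(s-\delta,\sigma z)$. It is also the difference of the $2$-Lipschitz maps $\big(M(x),\sigma[b+2(\sigma z)_+]\big)$ and $\lambda p_\sigma\cdot(e,\sigma)$.

(ii) For $\sigma=\operatorname{sgn}z$ we have $p_\sigma=0$, so $F_\sigma$ has the stated value. The number $p=p_{-\sigma}$ lies in $[0,|z|]$, and $p>0$ implies $s>-|z|$. Hence
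$$\|F_{-\sigma}\|^2=\|M(x)\|^2-2\lambda ps+\lambda^2p^2+(b-\lambda p)^2\le\|M(x)\|^2+b^2+4z^2.$$
This is less than $\|F_\sigma\|^2$ unless $z=0$, in which case the tie goes to $\sigma=1$. □

Consider pairs of monotone $1$-Lipschitz operators on $\mathbb R^n$ with a common zero in the closed unit ball. Let $Q(n,\varepsilon)$ be the least $N$ for which some deterministic farthest-step method outputs a point with $R\le\varepsilon$ for every such pair.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for $n\ge2$ and $0<\varepsilon<1/4$,*
$$n-1\le Q(n,\varepsilon)\le Cn\log(n/\varepsilon).$$

The lower bound uses a resisting oracle in the sense of [16]. The upper bound uses cuts deepened by an extragradient step, as in [4]. Here the oracle can refuse to supply such a cut, and the main point is that the operators are almost affine on the set where it does so.

*Proof of the lower bound.* Let $N\le n-2$ and write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$. Answer each call at $(x,z)$ with $\sigma=\operatorname{sgn}z$ and $\frac14\big(x,\sigma(1+2|z|)\big)$.

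Choose a unit vector $e\in\mathbb R^{n-1}$ orthogonal to the $x$-parts of all queries. Choose its sign so that $\langle x,e\rangle\le0$ at the output. Apply Lemma 3.2 with $M=I$, $b=\lambda=1$ and $\delta=0$. The operators $\frac14F_{\pm1}$ are monotone and $1$-Lipschitz, and both vanish at $(e,0)$. They produce exactly the answers given, and their residual at the output is at least $1/4$.

*Proof of the upper bound.* Let $F_1(q)=F_2(q)=0$ with $\|q\|\le1$. Put $\rho=c_0(\varepsilon/n)^2$ and $\eta=\rho^4$, where $c_0>0$ is a sufficiently small absolute constant. Let
$$Z=\{x:\|x\|\le2,\ \|F_1(x)+F_2(x)\|\le5\rho^2\},$$
and let $U\subset Z$ be the ball of radius $\eta^2/4$ about $q$. A *cut at $y$* is a vector $v\neq0$ with $\langle v,x-y\rangle\le0$ for all $x\in U$.

**Step 1: a test.** For $\|y\|\le2$, at most three calls give one of these outcomes:

- (a) $R(y)\le\varepsilon$;
- (b) a cut at $y$;
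- (c) the conclusion $y\in Z$, together with a vector within $\eta$ of $F_1(y)$.

Suppose that $\nu$ is a unit vector and that the call at $y-\eta\nu$ returns $v$ with $\langle v,\nu\rangle\ge\eta$. Monotonicity gives $\langle v,y-q\rangle\ge\eta^2$. Since $\|v\|\le4$, the vector $v$ is a cut at $y$.

Now call at $y$, obtaining $f$. If $\|f\|\le\varepsilon$, we have (a). Otherwise call at $y-\eta f/\|f\|$, obtaining $f'$. If the two indices agree, then $\langle f',f/\|f\|\rangle\ge\varepsilon-\eta\ge\eta$, and we have (b). If they differ and $\|f+f'\|\le4\rho^2$, we have (c).

In the remaining case, put $\nu=(f+f')/\|f+f'\|$. Since $R$ is $1$-Lipschitz, $\big|\|f\|^2-\|f'\|^2\big|\le7\eta$. Therefore
$$\min\{\langle f,\nu\rangle,\langle f',\nu\rangle\}\ge\frac{\|f+f'\|^2-7\eta}{2\|f+f'\|}\ge\rho^2.$$
A call at $y-\eta\nu$ returns a vector $v$ within $2\eta$ of $f$ or of $f'$. Thus $\langle v,\nu\rangle\ge\rho^2-2\eta\ge\eta$, and we have (b).

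**Step 2: $F_1$ is almost affine on $Z$.** For $x,x'\in Z$, monotonicity of $F_2$ gives
$$\langle F_1(x)-F_1(x'),x-x'\rangle\le40\rho^2.$$
Let $\bar x=\sum\lambda_jx_j$ be a convex combination of points of $Z$, and let $\bar f=\sum\lambda_jF_1(x_j)$. As in the transportation formula of [7], every $w$ satisfies
$$\begin{aligned}\langle F_1(w)-\bar f,w-\bar x\rangle={}&\sum_j\lambda_j\langle F_1(w)-F_1(x_j),w-x_j\rangle\\&-\frac12\sum_{j,l}\lambda_j\lambda_l\langle F_1(x_j)-F_1(x_l),x_j-x_l\rangle\ \ge\ -20\rho^2.\end{aligned}$$
Put $h=F_1(\bar x)-\bar f$ and $w=\bar x-h/2$. The left side is then at most $-\|h\|^2/4$, so $\|h\|\le9\rho$.

Given arbitrary real coefficients $c_j$, add the point $q$ with coefficient $-\sum c_j$. Apply the last estimate to the normalized positive and negative parts, and use the Lipschitz continuity of $F_1$. With $\hat x=(1,x)\in\mathbb R^{n+1}$, this gives
$$\Big\|\sum c_jF_1(x_j)\Big\|\le\Big\|\sum c_j(x_j-q)\Big\|+18\rho\sum|c_j|\le2\Big\|\sum c_j\hat x_j\Big\|+18\rho\sum|c_j|. \tag{7}$$

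**Step 3: an affine model.** The method stores points $y_1,\dots,y_k\in Z$ and vectors $f_j$ with $\|f_j-F_1(y_j)\|\le\eta$. Initially $k=0$. Define
$$S=\rho^2I+\sum_j\hat y_j\hat y_j^{T},\qquad \omega(x)=(\hat x^TS^{-1}\hat x)^{1/2},$$
$$c_j(x)=\hat y_j^TS^{-1}\hat x,\qquad\Phi(x)=\sum_jc_j(x)f_j.$$
A point $y$ will be stored only if $\omega(y)\ge1$. This at least doubles $\det S$, a counting device familiar from [2]. Hence $2^k\le(1+5k/\rho^2)^{n+1}$, and so $k=O(n\log(n/\rho))$.

We have $\hat x-\sum c_j(x)\hat y_j=\rho^2S^{-1}\hat x$ and $\sum c_j(x)^2+\rho^2\|S^{-1}\hat x\|^2=\omega(x)^2$. For $x\in Z$, inequality (7) therefore yields
$$\|F_1(x)-\Phi(x)\|\le2\rho\,\omega(x)+18\rho\big(1+\sqrt k\,\omega(x)\big)+\eta\sqrt k\,\omega(x).$$
If $\omega(x)\le2n+1$, the right side is $O\big(\rho n^{3/2}\sqrt{\log(n/\rho)}\big)$. For small $c_0$ we obtain
$$\|F_1(x)-\Phi(x)\|\le\varepsilon/8\qquad\text{if }x\in Z\text{ and }\omega(x)\le2n+1. \tag{8}$$

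**Step 4: the method.** Maintain a convex body $K\supset U$, initially the ball of radius $2$ about the origin. Let $c$ be its centroid and put $K_0=(nc+K)/(n+1)$. Stop whenever a test gives (a). When a cut $v$ at $y$ is found, intersect $K$ with $\{x:\langle v,x-y\rangle\le0\}$. Each round proceeds as follows.

If some $y\in K_0$ has $\omega(y)\ge1$, test $y$. Cut in case (b), and store $y$ in case (c).

Otherwise $\omega\le2n+1$ on $K$, since each $x\in K$ equals $(n+1)y-nc$ with $y,c\in K_0$. By (8), $\|\Phi\|\le\varepsilon/4$ on $U$. There are two possibilities.

- If $\|\Phi(c)\|>\varepsilon/4$, the gradient of the convex function $\|\Phi\|$ at $c$ is a cut at $c$.
- If $\|\Phi(c)\|\le\varepsilon/4$, test $c$. Outcome (c) cannot occur: with (8) it would give $R(c)\le3\varepsilon/8+5\rho^2\le\varepsilon$, so the test would already have ended with (a).

Thus every round before the last stores a point or cuts at a point $y\in K_0$. Such a point $y=(nc+x)/(n+1)$ is the centroid of $(nK+x)/(n+1)\subset K$, which has at least one third of the volume of $K$. By Lemma 2.3, each cut removes at least one ninth of $K$. Since $U\subset K$, there are $O(n\log(1/\rho))$ cuts. Together with the bound on $k$, this proves the theorem. □

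To treat randomized methods, we take $\delta>0$ in (6) and hide $e$ behind a chain of thresholded coordinates, a device used by Woodworth and Srebro [20].

**Theorem 3.4.** *Let $N\ge1$ and $0<\eta<1$. For every randomized farthest-step method with $N$ calls on $\ell^2\times\mathbb R$, there are two monotone $4$-Lipschitz operators, with a common zero of norm at most $\sqrt2$, for which the output has $R>3/4$ with probability at least $1-\eta$. Their bifunctions satisfy (B1)–(B4).*

*Proof.* Put $K=N+1$ and
$$a=K^{-1/2},\quad\gamma=\frac1{8K},\quad\delta=a\gamma,\quad\lambda=1-\gamma,\quad b=\lambda(1-\delta),\quad c=\frac{\gamma+\lambda\delta}{a-K\delta}.$$
Then $b\ge(7/8)^2>3/4$. Also $c\le16\gamma/(7a)$, so $c^2\le\gamma$. For orthonormal vectors $e_1,\dots,e_{K+1}$ to be chosen, write $x_j=\langle x,e_j\rangle$ and $e=e_{K+1}$. Define $F_{\pm1}$ by (6), with
$$M(x)=x-ae_1-\sum_{j=1}^{K-1}(x_j-\delta)_+e_{j+1}-c(x_K-\delta)_+e.$$

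The map $M$ is $2$-Lipschitz. For $\xi=x-x'$,
$$\begin{aligned}\langle M(x)-M(x'),\xi\rangle-\lambda\xi_{K+1}^2&\ge\sum_{j\le K}\xi_j^2-\sum_{j<K}|\xi_j\xi_{j+1}|+\gamma\xi_{K+1}^2-c|\xi_K\xi_{K+1}|\\&\ge\tfrac12\xi_K^2+\gamma\xi_{K+1}^2-c|\xi_K\xi_{K+1}|\ \ge\ 0.\end{aligned}$$
So Lemma 3.2(i) applies. Substitution shows that both operators vanish at
$$\Big(e+\sum_{j=1}^K(a-(j-1)\delta)e_j,\ 0\Big),$$
which has norm at most $\sqrt2$. Each $F_\sigma-I$ is continuous, has finite-dimensional range and depends on finitely many coordinates. This gives (B2).

Let $k\le K$, and suppose that $x_j\le\delta$ for $k\le j\le K+1$. By Lemma 3.2(ii), a call at $(x,z)$ returns $\sigma=\operatorname{sgn}z$ and
$$\Big(x-ae_1-\sum_{j<k}(x_j-\delta)_+e_{j+1},\ \sigma(b+2|z|)\Big). \tag{9}$$
This expression involves only $e_1,\dots,e_k$.

Simulate the method by answering its $k$-th call with (9). Let $X^1,\dots,X^N$ be the $\ell^2$-parts of the queries, and let $X^K$ be that of the output. The random vectors $X^l$ with $l\le\min\{k,K\}$ are determined once $e_1,\dots,e_{k-1}$ are fixed. Their coordinates tend to zero. By dominated convergence, we may successively choose $e_k$ as a new standard basis vector such that
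$$\Pr\big[\langle X^l,e_k\rangle>\delta\text{ for some }l\le\min\{k,K\}\big]\le\frac{\eta}{K+1}.$$
With probability at least $1-\eta$, we then have $\langle X^k,e_j\rangle\le\delta$ whenever $j\ge k$. On this event the simulation agrees with the true run, by induction on $k$. By (9), the output has residual at least $b$. □

Theorem 3.3 shows that bounding the dimension restores a finite complexity in Euclidean space. In Hadamard spaces it does not. Let $S_k$ consist of $k\geq 2$ half-lines glued at their origin $o$. The *open book* $\mathcal B_k=S_k\times\mathbb R$ is a locally compact two-dimensional Hadamard space.

**Theorem 3.5.** *For every randomized farthest-step method with $N$ calls on $\mathcal B_k$, there are two monotone bifunctions, satisfying (B1)–(B4) with $g=7/2$ and having a common solution at distance $1$ from $(o,0)$, with the following property. With probability at least $1-(2N+1)/k$, the output satisfies $R_\mu\ge1$ for every $\mu>0$.*

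Hiding the solution among many directions is also the idea behind the lower bounds in [8].

*Proof.* Fix a half-line $\ell$ of $S_k$. For $x=(p,z)$, let $s(x)=d(o,p)$ if $p\in\ell$, and $s(x)=-d(o,p)$ otherwise. The maps
$$\pi_\sigma(x)=\big(\max\{s(x),0\},\ \min\{s(x),0\},\ \sigma z\big)\in\mathbb R^3$$
are $1$-Lipschitz. Define
$$A(r,r',\zeta)=\big(\min\{r,\zeta\},\ \min\{r',\zeta\},\ 1+3\zeta_+-(r-\zeta)_+-(r'-\zeta)_+\big),$$
$$\Upsilon_\sigma(y,h)=\langle A(\pi_\sigma(y)),\ \pi_\sigma(h)-\pi_\sigma(y)\rangle.$$

The map $A$ is the sum of two copies of $B$ and the map $(0,0,1+3\zeta_+)$. It is therefore monotone and $7$-Lipschitz, so $\Upsilon_\sigma$ is monotone and satisfies (B3). Continuity and local compactness give (B2).

The first two components $A_1,A_2$ of $A(\pi_\sigma(y))$ satisfy $A_2\le\min\{A_1,0\}$. Up to an affine function of $z$, the function $\Upsilon_\sigma(y,\cdot)$ equals $(-A_2)(-s)+(A_1-A_2)s_+$. Both $-s$ and $s_+$ are convex on $\mathcal B_k$, which proves (B1). Since $A(1,0,0)=0$, the point with $s=1$ and $z=0$ is a common solution.

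Consider a call with $s(x)\le0$ and $s(y)\le0$. Put $r=|s(y)|$, $\tau=|z(y)|$ and $\sigma=\operatorname{sgn}z(y)$. The proximal problems split over the two factors of $\mathcal B_k$.

For the index $\sigma$ we have $A=(0,-r,1+3\tau)$. The step moves the $S_k$-component of $x$ towards $o$ by $D=\min\{\mu r,|s(x)|\}$, and changes $z(x)$ by $-\sigma\mu(1+3\tau)$.

For the index $-\sigma$ we have
$$A=\big(-\tau,\ -\max\{r,\tau\},\ 1-\tau-(\tau-r)_+\big).$$
We claim that the displacement in $S_k$ is at most $\max\{D,\mu\tau\}$.

- If $r\le\tau$, the function on $S_k$ is $-\tau s$, which is $\tau$-Lipschitz.
- If $r>\tau$ and the minimizer lies in $\ell\setminus\{o\}$, stationarity makes the displacement $\mu\tau$.
- Otherwise the minimizer lies in $\{s\le0\}$, where the objectives of the two indices coincide, so the displacement is $D$.

The squared length of this step is thus at most $D^2+\mu^2\tau^2+\mu^2(1+4\tau^2)$. This is less than $D^2+\mu^2(1+3\tau)^2$ unless $\tau=0$. Hence the oracle returns the step of index $\sigma$, whose description does not involve $\ell$. Taking $y=x$ also shows that $R_\mu(x)\ge1$ whenever $s(x)\le0$.

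Run the method against this common answer rule. Its queries and output comprise at most $2N+1$ points. Therefore some page $(\ell\setminus\{o\})\times\mathbb R$ is visited with probability at most $(2N+1)/k$. For this $\ell$, every run that avoids the page is a true run and ends at a point with $s\le0$. □

We now show that one subproblem per bifunction is enough if the unselected points are remembered. Reusing the previous proximal point in this way comes from the hybrid projection methods of [10, 15]. Here no projection is needed.

**Algorithm 3.6.** *Parallel golden ratio method with separate memories.*

**Initialization:** *Choose $\varphi\in(1,3)$, $0<\kappa<\frac{3-\varphi}{1+\varphi}$, $\mu_1>0$ and $u_1\in\mathcal H$. Set $w^i_0=w^i_1=u_1$.*

**Step 1:** *Compute $w^i_{t+1}=P^i_{\mu_t}(u_t;w^i_t)$ for $i=1,\dots,m$.*

**Step 2:** *Let $w_{t+1}$ be the farthest of these points from $u_t$, and set $u_{t+1}=\beta w_{t+1}\oplus(1-\beta)u_t$.*

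**Step 3:** *Set $\mu_{t+1}=\mu_t$ if*
$$2\mu[\Upsilon_i(y',w)-\Upsilon_i(y',y)-\Upsilon_i(y,w)]\le\kappa[d^2(y',y)+d^2(y,w)] \tag{10}$$
*holds for every $i$ with $(\mu,y',y,w)=(\mu_t,w^i_{t-1},w^i_t,w^i_{t+1})$. Otherwise set $\mu_{t+1}=\mu_t/2$.*

**Lemma 3.7.** *Assume (B1), and let $y=P^i_\mu(u';y')$ and $w=P^i_\mu(u;y)$ satisfy (10) for some $\kappa>0$. Put $b=d(y,w)$, $b'=d(y',y)$ and*
$$E=2b\,d(u',u)-2b^2+\kappa(b^2+b'^2).$$
*Then $E\ge0$, and for every $h\in\mathcal H$,*
$$d^2(w,h)\le d^2(u,h)-d^2(u,y)+b^2+E+2\mu\Upsilon_i(y,h). \tag{11}$$

*Proof.* By (10), by (5) for $y$, and by (4),
$$\begin{aligned}2\mu\Upsilon_i(y,w)&\ge d^2(u',y)+b^2-d^2(u',w)-\kappa(b^2+b'^2)\\&\ge d^2(u,y)-d^2(u,w)-b^2-E.\end{aligned}$$
Combining this with (5) for $w$ gives (11). Taking $h=y$ gives $E\ge0$. □

**Theorem 3.8.** *If every $\Upsilon_i$ satisfies (B1)–(B4) and $\Omega\neq\emptyset$, then the sequence $\{u_t\}$ of Algorithm 3.6 $\Delta$-converges to a point of $\Omega$.*

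*Proof.* Inequality (10) holds once $2\mu_tg\le\kappa$. Hence there is $t_0\ge2$ such that $\mu_t=\mu$ is constant and (10) holds for all $t\ge t_0-1$.

Put $\theta=\beta/(1-\kappa)$. The bound on $\kappa$ is equivalent to $2\theta<2-\beta$, so $\theta<1$. Let $a_t=d(u_t,w_{t+1})$ and $b^i_t=d(w^i_t,w^i_{t+1})$, and define
$$c_{t_0-1}=\max_i(b^i_{t_0-1})^2,\qquad c_t=\beta\theta a_{t-1}^2+\kappa c_{t-1}\quad(t\ge t_0).$$

We claim that $(b^i_t)^2\le c_t$ for all $i$. Assume this at $t-1$, and apply Lemma 3.7 with $u'=u_{t-1}$, $u=u_t$ and $b=b_t^i$. Since $d(u_{t-1},u_t)=(1-\kappa)\theta a_{t-1}$,
$$0\le E\le(1-\kappa)(\theta^2a_{t-1}^2+b^2)-2b^2+\kappa(b^2+c_{t-1})=c_t-b^2. \tag{12}$$
This proves the claim.

Let $q\in\Omega$ and take the selected index $i$. By (B4), $\Upsilon_i(w^i_t,q)\le0$. Also $d(u_t,w^i_t)\ge|a_t-b|$. Thus (11) and (12) give
$$d^2(w_{t+1},q)\le d^2(u_t,q)-a_t^2+2a_tb+c_t-b^2\le d^2(u_t,q)-(1-\theta)a_t^2+c_t/\theta,$$
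where we used $2a_tb\le\theta a_t^2+b^2/\theta$ and $b^2\le c_t$. By (3) and the definition of $c_{t+1}$,
$$d^2(u_{t+1},q)+c_{t+1}\le d^2(u_t,q)+c_t-\beta(2-\beta-2\theta)a_t^2.$$
Consequently $\sum a_t^2<\infty$, $c_t\to0$, and $d(u_t,q)$ converges.

For every $i$, both $d(u_t,w^i_{t+1})$ and $d(u_t,w^i_t)$ tend to zero. So (11) and (12) give $\liminf_t\Upsilon_i(w^i_t,h)\ge0$ for every $h$. By (B2), every $\Delta$-cluster point of $\{u_t\}$ lies in $\Omega$.

If $p\neq p'$ were two such points, uniqueness of asymptotic centers would give both $\lim d(u_t,p)<\lim d(u_t,p')$ and the reverse inequality. The cluster point is therefore unique, and Lemma 2.2 completes the proof. □

**Remark 3.9.** The range of $\varphi$ cannot be enlarged. Let $m=1$, let $F$ be the rotation of $\mathbb R^2$ by a right angle, and let $0<\mu_1\le\kappa$. Then Steps 1–3 form the golden ratio algorithm with a constant step size. It has unbounded orbits for every $\varphi\ge3$ by [18, Example 2.5].

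For comparison, Lemma 3.7 also gives the usual Fejér estimate for Algorithm 1.1.

**Corollary 3.10.** *Under (B1)–(B4), Algorithm 1.1 with $\mu\le1/(5g)$ satisfies*
$$\min_{t\le T}R_\mu(u_t)\le\frac{4\,d(u_1,q)}{\mu\sqrt{\beta T}}\qquad\text{for every } q\in\Omega.$$

*Proof.* Apply Lemma 3.7 with $u'=y'=u=u_t$ and $\kappa=2/5$, and let $a_t=d(u_t,w_{t+1})$. For each $i$, the inequality $E\ge0$ gives $b\le b'/2$, and so $b'\le2a_t$. Hence $\mu R_\mu(u_t)\le2a_t$. For the selected index, (11) gives
$$d^2(w_{t+1},q)\le d^2(u_t,q)-\tfrac35(b^2+b'^2)\le d^2(u_t,q)-\tfrac3{10}a_t^2.$$
Apply (3) and sum over $t$. □

## 4. Numerical Examples

The values below are exact.

**Example 4.1.** Method (2) fails already for linear data. On $\mathbb R^2$, let
$$F_\sigma(s,z)=(-\sigma z,\ z+\sigma s),\qquad\sigma=\pm1.$$
Both operators are monotone and vanish only at the origin. Since $\|F_\sigma\|^2=s^2+2z^2+2\sigma sz$, the selected vector at a point with $s>0$ is $(-|z|,\ z+s\operatorname{sgn}z)$.

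Start at $u_1=w_1$ with $s(u_1)>0$, and allow arbitrary, possibly adaptive, parameters $\beta_t\in(0,1)$ and $\mu_t>0$. By induction,
$$s(w_{t+1})=s(u_t)+\mu_t|z(w_t)|,\qquad s(u_{t+1})=s(u_t)+\beta_t\mu_t|z(w_t)|.$$
All iterates therefore stay at distance at least $s(u_1)$ from the solution.

If $\inf\beta_t>0$ and $\inf\mu_t>0$, then $s(u_t)\to\infty$. Otherwise $z(w_t)\to0$ and hence $z(u_t)\to0$, which contradicts $|z(w_{t+1})-z(u_t)|\ge\mu_ts(u_1)$.

For $\varphi=2$, $\mu=0.2$ and $u_1=(1,0)$, the next iterates $u_t$ are
$$(1,-0.1),\quad(1.02,\,0.02),\quad(1.034,-0.098),\quad(1.0556,\,0.0284).$$
On the same problem, Algorithm 3.6 converges to the origin by Theorem 3.8.

**Example 4.2.** Take $V=\mathbb R$, $e=1$, $M=I$, $b=\lambda=1$ and $\delta=0$ in (6). Each operator has the single zero $(1,0)$, so it would be enough to solve either problem. On the axis $x=0$, however, the selected vector is always vertical. A method that starts on this axis and moves in the span of the selected vectors never leaves it, whatever inertia or step sizes it uses.

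Algorithm 1.1 leaves the axis at once. From $u=(0,0)$, the index $+1$ gives $v=(0,-\mu)$ and $F_{+1}(v)=(-\mu,1-\mu)$. Its candidate is $(\mu^2,\mu^2-\mu)$, and the other candidate is the mirror image $(\mu^2,\mu-\mu^2)$. A farthest-step call at $v$ would instead have returned $F_{-1}(v)=(0,-1-2\mu)$.

## 5. Conclusion

The number of subproblems in the parallel extragradient method with golden ratio can be halved for $1<\varphi<3$, provided each bifunction keeps its own previous proximal point. If only the farthest of the single steps from common data is kept, no method has a dimension-free guarantee, even for two monotone problems. For two monotone Lipschitz operators on $\mathbb R^n$, the deterministic number of calls is then linear in $n$ up to a logarithmic factor. Our upper bound counts calls only, not arithmetic operations. We have not determined the exact logarithmic factor, the dependence on $m>2$, or the randomized complexity in $\mathbb R^n$.

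## References

[1] H.A. Abass, A Self Adaptive Parallel Extragradient Method and Golden Ratio for Equilibrium Problem in Hadamard Spaces, Asia Pac. J. Math. 12 (2025), 95.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, Improved Algorithms for Linear Stochastic Bandits, Adv. Neural Inf. Process. Syst. 24 (2011).

[3] A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the Golden Ratio for Variational Inequality Algorithms, J. Mach. Learn. Res. 24 (2023).

[4] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition, arXiv:2504.03432 (2025).

[5] M. Bačák, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

[6] I.D. Berg, I.G. Nikolaev, Quasilinearization and Curvature of Aleksandrov Spaces, Geom. Dedicata 133 (2008), 195–218.

[7] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-Enlargements of Maximal Monotone Operators: Theory and Applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, 25–43.

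[8] C. Criscitiello, N. Boumal, Negative Curvature Obstructs Acceleration for Strongly Geodesically Convex Optimization, Even with Exact First-Order Oracles, Proc. Conference on Learning Theory (2022).

[9] B. Grünbaum, Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.

[10] D.V. Hieu, An Extension of Hybrid Method Without Extrapolation Step to Equilibrium Problems, J. Ind. Manag. Optim. 13 (2017), 1723–1741.

[11] D.V. Hieu, L.D. Muu, P.K. Anh, Parallel Hybrid Extragradient Methods for Pseudomonotone Equilibrium Problems and Nonexpansive Mappings, Numer. Algorithms 73 (2016), 197–217.

[12] P.T. Hoai, N.T. Thuong, N.T. Vinh, Golden Ratio Algorithms for Solving Equilibrium Problems in Hilbert Spaces, J. Nonlinear Var. Anal. 5 (2021), 493–518.

[13] H. Khatibzadeh, V. Mohebbi, Approximating Solutions of Equilibrium Problems in Hadamard Spaces, Miskolc Math. Notes 20 (2019), 281–297.

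[14] Y. Malitsky, Golden Ratio Algorithms for Variational Inequalities, Math. Program. 184 (2020), 383–410.

[15] Y. Malitsky, V.V. Semenov, A Hybrid Method Without Extrapolation Step for Solving Variational Inequality Problems, J. Glob. Optim. 61 (2015), 193–202.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] J. Park, E.K. Ryu, Exact Optimal Accelerated Complexity for Fixed-Point Iterations, Proc. International Conference on Machine Learning (2022).

[18] S. Soe, M.K. Tam, V. Vetrivel, GRAAL for Variational Inequalities Revisited: Sharp Parameter Range and Adaptive Step Sizes, arXiv:2610.34975 (2026).

[19] D. Quoc Tran, M. Le Dung, V.H. Nguyen, Extragradient Algorithms Extended to Equilibrium Problems, Optimization 57 (2008), 749–776.

[20] B. Woodworth, N. Srebro, Tight Complexity Bounds for Optimizing Composite Objectives, Adv. Neural Inf. Process. Syst. 29 (2016).
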